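\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{A short proof of geometric convergence for a dual method over time-varying graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit PANDA, the dual method of Maros and Jald\'en for distributed optimization over time-varying networks. We derive its R-linear convergence from two elementary inequalities and one telescoping sum, without the small gain theorem. Examples with two agents show that the constants in the original statement need two corrections. Our proof gives the corrected theorem in full, with a larger range of step-sizes and a faster rate.
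\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimation} and learning over networks often require $n$ agents to solve
\begin{equation}
\label{eq:original}
\min_{\bar{\bx}\in\mathbb{R}^p}\quad \sum_{i=1}^n f_i(\bar{\bx}),
\end{equation}
where $f_i$ is private to agent $i$. When links come and go, the network may be disconnected at every instant, and information spreads only over windows of several iterations.

Nedi\'c, Olshevsky and Shi \cite{diging} proved that the primal method DIGing, which is built on dynamic average consensus \cite{zhu}, converges linearly in this setting. Their proof uses the small gain theorem. Later analyses of primal gradient tracking replace that theorem by weighted sums of consensus errors \cite{lilin} or by a time-varying quadratic Lyapunov function \cite{alghunaim}. They control three coupled quantities: the optimality gap, the disagreement between the agents and the tracking error.

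Maros and Jald\'en \cite{panda,cdc} introduced a dual method, primarily averaged network dual ascent (PANDA), in which each agent transmits one vector per iteration. The proof of its R-linear convergence \cite[Theorem~1]{panda} has nine lemmas. It links five sequences in a cycle of estimates, one of which comes from an inexact-oracle analysis, applies the small gain theorem, and then solves a system of inequalities for the step-size and the rate. The same scheme is used for a linearized variant in \cite{eco}. We know of no other proof. The linearly convergent dual methods in \cite{ddgt} and \cite{adom} are different algorithms, analyzed for fixed graphs and for graphs connected at every instant, respectively.

In this paper we prove the convergence of PANDA from a descent inequality and a tracking inequality. The techniques are known. The view of PANDA as an inexact gradient method and the unrolling of its error over one window come from \cite{panda,diging}. The descent inequality with the negative squared step retained is that of \cite[Lemma~2]{page}, and it is paired with a contracting error in \cite{page,ef21}. Absorbing delayed steps in a geometrically weighted sum is the device of \cite[Lemma~1]{aytekin}. Our contribution is to show that these suffice for PANDA, and that they remove the condition number from its step-size bound. We assume only textbook facts about convex conjugates.

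Theorem~1 of \cite{panda} cannot be proved exactly as printed, because two of its constants are wrong.\footnote{All statements about \cite{panda} refer to the arXiv version of October 2018. We have not consulted the journal version.} We give a counterexample for each and prove a result stronger than the corrected statement.

Section~\ref{section:algorithm} recalls the method, states the theorem and compares it with \cite{panda}. Section~\ref{section:proof} contains the whole proof. Section~\ref{section:examples} gives the examples, which the proof does not use.

\section{Algorithm \label{section:algorithm}}
We first describe PANDA and the idea of the proof, and then give the assumptions and the convergence theorem.

\subsection{Intuition}
Give agent $i$ a copy $\bx_i$ of the variable, stack the copies in $\bx\in\mathbb{R}^{np}$, and let $f(\bx)\triangleq\sum_i f_i(\bx_i)$. An $n\times n$ matrix acts on $\mathbb{R}^{np}$ through its Kronecker product with $\bI_p$, which we leave implicit. Then $\bP\triangleq\bI-\frac1n\one\one^T$ is the orthogonal projection onto $\Y\triangleq\{\by:\sum_i\by_i=\mathbf{0}\}$. Problem \eqref{eq:original} and its dual become
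\begin{equation}
\label{eq:pair}
\min_{\bx\in\Y^\perp} f(\bx)
\qquad\text{and}\qquad
\min_{\by\in\Y} f^*(\by),
\end{equation}
where $f^*(\by)\triangleq\sup_{\bx}\{\by^T\bx-f(\bx)\}$. Given a step-size $c>0$ and mixing matrices $\bW(k)$, PANDA starts from $\bx(0)=\bz(0)=\mathbf{0}$ and any $\by(0)\in\Y$, and iterates
\begin{subequations}
\label{eq:panda}
\begin{align}
\bx(k+1)&:=\arg\min_{\bx}\ f(\bx)-\by(k)^T\bx, \label{eq:x}\\
\bz(k+1)&:=\bW(k)\bz(k)+\bx(k+1)-\bx(k), \label{eq:z}\\
\by(k+1)&:=\by(k)-c\,(\bx(k+1)-\bz(k+1)). \label{eq:y}
\end{align}
\end{subequations}

If $\bz$ were the exact network average of $\bx$, this would be gradient descent on the dual problem. The gradient error is therefore $\bP\bz$. After initialization, new error is created only when $\by$ moves, and the network gradually removes it. The descent inequality for $f^*$, in turn, contains a negative multiple of the squared length of each move. For small $c$, this term cancels all the error that the move will later cause.

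\subsection{Convergence Statement}
Norms are Euclidean for vectors and spectral for matrices. Write $\bW_b(k)\triangleq\bW(k)\cdots\bW(k-b+1)$ and $\bW_0(k)\triangleq\bI$.

\begin{assumption}[Mixing matrices]\label{assumption:mixing}
Off the diagonal, $\bW(k)$ is supported on the links present at time $k$. It is doubly stochastic, in the sense that $\bW(k)\one=\one$, $\one^T\bW(k)=\one^T$ and $\|\bW(k)\|\le1$. For some integer $B\ge1$,
\begin{equation}
\delta\triangleq\sup_{k\ge B-1}\left\|\bW_B(k)-\tfrac1n\one\one^T\right\|<1.
\end{equation}
\end{assumption}
The bound $\|\bW(k)\|\le1$ is automatic if the entries are nonnegative, or if $B=1$. In \cite{panda} it is treated as a consequence of double stochasticity and used in the proofs of Lemmas~4 and~6. Proposition~\ref{prop:examples}(c) shows that it cannot be omitted.

\begin{assumption}[Objective function]\label{assumption:function}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, with $0<\mu\le L$.
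\end{assumption}

Both problems in \eqref{eq:pair} then have unique solutions, denoted by $\bx^\star$ and $\by^\star$. We set $\kappa\triangleq L/\mu$ and $\tau\triangleq B/(1-\delta)$.

\begin{theorem}[R-linear convergence]\label{theorem:main}
Under Assumptions~\ref{assumption:mixing} and~\ref{assumption:function}, let
\begin{equation}
\label{eq:step}
0<c\le\frac{\mu}{2\tau}=\frac{\mu(1-\delta)}{2B}.
\end{equation}
Then, for all $k\ge0$,
\begin{align}
\mu\|\bx(k+1)-\bx^\star\|&\le\|\by(k)-\by^\star\| \nonumber\\
&\le\sqrt{2LC}\left(1-\frac cL\right)^{k/2}, \label{eq:rate}
\end{align}
where $C\triangleq f^*(\by(0))-f^*(\by^\star)+c\tau^2\|\bP\bx(1)\|^2$.
\end{theorem}

The next corollary puts this in the form used in \cite{panda}.

\begin{corollary}[The theorem of Maros and Jald\'en]\label{cor:mj}
Under Assumptions~\ref{assumption:mixing} and~\ref{assumption:function}, let $\beta\ge B(1-\delta)/\sqrt\kappa$ and
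\begin{equation}
\label{eq:oldstep}
0<c<\frac{\mu(1-\delta)^2}{2\beta\sqrt\kappa}.
\end{equation}
Then $\bx(k)\to\bx^\star$ and $\by(k)\to\by^\star$ at rate $\mathcal{O}(\lambda^k)$, where
\begin{equation}
\label{eq:oldrate}
\lambda^B=\max\left\{\sqrt{1-\frac{c}{2L}},\ \delta+\sqrt{\frac{2\beta c\sqrt\kappa}{\mu}}\right\}<1.
\end{equation}
\end{corollary}
\begin{proof}
Condition \eqref{eq:oldstep} implies both \eqref{eq:step} and $\lambda<1$, and $\sqrt{1-c/L}\le\lambda^B\le\lambda$.
\end{proof}

Theorem~1 of \cite{panda} asserts \eqref{eq:oldstep}--\eqref{eq:oldrate} with $\beta=1$, using the first entry of the maximum for $c\le\bar c$ and the second for $c>\bar c$. It needs two corrections.

First, the proof in \cite{panda} defines $\bar c$ as the point where the two entries meet, which gives the maximum in \eqref{eq:oldrate}. The closed form for $\bar c$ in the statement is not that point, and with it the claimed rate is false even for $B=1$.

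Second, the choice $\beta=1$ rests on \cite[Lemma~9]{panda}, which bounds $(1+\lambda+\dots+\lambda^{B-1})^2$ by $1$. This fails for $B>1$. The valid bound is $B^2$, and it leads to $\beta=B^2$; that factor does appear in the conference version \cite{cdc}. With $\beta=1$ and large $B$, PANDA can diverge.

Corollary~\ref{cor:mj} always allows $\beta=B^2$, and even $\beta=B$. It allows the printed value $\beta=1$ whenever $B\le\sqrt\kappa/(1-\delta)$, and in particular for $B=1$. At the largest step-size, Theorem~\ref{theorem:main} needs $\mathcal{O}(B\kappa/(1-\delta))$ iterations per digit of accuracy. The best that \eqref{eq:oldrate} offers, even with $\beta=1$, is of order $B\kappa^{3/2}/(1-\delta)^2$.

\section{Proof of Theorem \ref{theorem:main} \label{section:proof}}
We rewrite the iterates, establish two inequalities and combine them. The hypotheses of Theorem~\ref{theorem:main} hold throughout. We write $\rho\triangleq1-c/L$, which lies in $[\frac12,1)$ because $c\le\mu/2$.

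\subsection{Proof structure}
We use the following standard consequences of Assumption~\ref{assumption:function} \cite[Chapters 4 and 5]{beck}. The conjugate $f^*$ is differentiable, its gradient $\nabla f^*=(\nabla f)^{-1}$ is $\frac1\mu$-Lipschitz, and for all $\by,\bu$,
\begin{equation}
\label{eq:conj}
\frac{\|\bu\|^2}{2L}\le f^*(\by+\bu)-f^*(\by)-\nabla f^*(\by)^T\bu\le\frac{\|\bu\|^2}{2\mu}.
\end{equation}
Thus $\bx(k+1)=\nabla f^*(\by(k))$. The optimality conditions for \eqref{eq:pair} give $\nabla f^*(\by^\star)=\bx^\star\in\Y^\perp$.

For $k\ge0$ define the projected dual gradient and its error,
\begin{equation}
\bg(k)\triangleq\bP\bx(k+1),\qquad \be(k)\triangleq\bP\bz(k+1),
\end{equation}
and let both be zero for $k<0$. Put $\bv(k)\triangleq\bg(k)-\be(k)$ and $\bd(k)\triangleq\bg(k)-\bg(k-1)$.

Since $\bW(k)$ preserves the sum over the agents, \eqref{eq:z} gives $\bx(k)-\bz(k)\in\Y$ by induction. Also, $\bW(k)$ commutes with $\bP$. Hence \eqref{eq:y} and \eqref{eq:z} yield, for $k\ge0$,
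\begin{subequations}
\label{eq:recursions}
\begin{align}
\by(k+1)&=\by(k)-c\bv(k)\in\Y, \label{eq:ry}\\
\be(k)&=\bW(k)\be(k-1)+\bd(k). \label{eq:re}
\end{align}
\end{subequations}
The first recursion will show that the dual gap
\[
D(k)\triangleq f^*(\by(k))-f^*(\by^\star)
\]
contracts, up to a multiple of $\|\be(k)\|^2-\frac12\|\bv(k)\|^2$. The second will bound the weighted sums of this remainder from above.

\subsection{Establishing the two inequalities}
\begin{lemma}[Descent]\label{lemma:descent}
For all $k\ge0$,
\begin{equation}
\label{eq:descent}
D(k+1)\le\rho D(k)+\frac c2\left(\|\be(k)\|^2-\frac12\|\bv(k)\|^2\right).
\end{equation}
\end{lemma}
\begin{proof}
We omit the argument $k$ from $\bg$, $\be$ and $\bv$. For $\bu\in\Y$ we have $\nabla f^*(\by(k))^T\bu=\bg^T\bu$. The lower bound in \eqref{eq:conj} with $\bu=\by^\star-\by(k)$ gives the Polyak--\L{}ojasiewicz inequality
\[
D(k)\le-\bg^T\bu-\frac{1}{2L}\|\bu\|^2\le\frac L2\|\bg\|^2.
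\]
The upper bound with $\bu=-c\bv$, together with $c\le\mu/2$ and $\be=\bg-\bv$, gives
\begin{align*}
D(k+1)&\le D(k)-c\,\bg^T\bv+\frac c4\|\bv\|^2\\
&=D(k)-\frac c2\|\bg\|^2+\frac c2\|\be\|^2-\frac c4\|\bv\|^2.
\end{align*}
Substituting $\|\bg\|^2\ge2D(k)/L$ proves \eqref{eq:descent}.
\end{proof}

Fix $K\ge0$, and for a sequence $\bu$ let
\[
S(\bu)\triangleq\sum_{k=0}^K\rho^{-k}\|\bu(k)\|^2.
\]

\begin{lemma}[Tracking]\label{lemma:tracking}
For every $K\ge0$,
\begin{equation}
\label{eq:tracking}
S(\be)-\frac12S(\bv)\le2\tau^2\rho\,\|\bg(0)\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:re} $B$ times, stopping at $\be(-1)=\mathbf{0}$ if $k<B$. Each mixing matrix has norm at most $1$, and a product of $B$ consecutive ones has norm at most $\delta$ on $\Y$. Therefore
\[
\|\be(k)\|\le\delta\|\be(k-B)\|+\sum_{m=0}^{B-1}\|\bd(k-m)\|.
\]
The $B+1$ weights $\delta,\frac1\tau,\dots,\frac1\tau$ sum to one, so convexity of the square gives
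\[
\|\be(k)\|^2\le\delta\|\be(k-B)\|^2+\tau\sum_{m=0}^{B-1}\|\bd(k-m)\|^2.
\]
Multiply by $\rho^{B-k}$ and sum over $0\le k\le K$. Both sequences vanish at negative times, so a delay of $m$ steps multiplies $S$ by at most $\rho^{-m}$. We obtain
\[
(\rho^B-\delta)\,S(\be)\le\tau\sum_{m=0}^{B-1}\rho^{B-m}S(\bd)\le\tau B\rho\,S(\bd).
\]
By Bernoulli's inequality and \eqref{eq:step}, $\rho^B-\delta\ge1-\delta-Bc/L\ge(1-\delta)/2$. Hence
\[
S(\be)\le2\tau^2\rho\,S(\bd).
\]
Finally, $\bd(0)=\bg(0)$. For $k\ge1$, the Lipschitz bound on $\nabla f^*$ and \eqref{eq:ry} give $\|\bd(k)\|\le\frac c\mu\|\bv(k-1)\|\le\frac1{2\tau}\|\bv(k-1)\|$. Thus
\[
\rho\,S(\bd)\le\rho\,\|\bg(0)\|^2+\frac{1}{4\tau^2}S(\bv).
\]
The last two displays imply \eqref{eq:tracking}.
\end{proof}

\subsection{Combining the inequalities}
Multiply \eqref{eq:descent} by $\rho^{-k}$ and sum over $0\le k\le K$. The terms in $D$ telescope, and \eqref{eq:tracking} bounds the rest:
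\[
\rho^{-K}D(K+1)-\rho D(0)\le c\tau^2\rho\,\|\bg(0)\|^2.
\]
Since $K$ is arbitrary and $D(0)\le C$, we have $D(k)\le C\rho^k$ for all $k\ge0$. The lower bound in \eqref{eq:conj} at $\by^\star$ gives $\|\by(k)-\by^\star\|^2\le2LD(k)$. The Lipschitz bound on $\nabla f^*$ gives $\mu\|\bx(k+1)-\bx^\star\|\le\|\by(k)-\by^\star\|$. This proves Theorem~\ref{theorem:main}.\hfill$\square$

\section{Examples \label{section:examples}}
The following instances justify the corrections made in Section~\ref{section:algorithm} and limit how far Theorem~\ref{theorem:main} can be improved.

\begin{proposition}[Two agents]\label{prop:examples}
Let $0<\mu\le L$, $n=p=2$ and $f_i(\bx_i)=\frac12\bx_i^T\operatorname{diag}(\mu,L)\bx_i$, so that $\bx^\star=\by^\star=\mathbf{0}$. In each case below there are symmetric mixing matrices with the given $B$ and $\delta$, and a point $\by(0)\in\Y$, for which the conclusion holds. In (a) and (b) the matrices are nonnegative.
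\begin{enumerate}
\item[(a)] If $B\ge3$, $\delta\in[0,1)$ and
\begin{equation}
\label{eq:diverge}
c>\frac{2\mu(1-\delta)}{(1+\delta)(B-2)},
\end{equation}
then $\by(k)$ is unbounded.
\item[(b)] If $B=1$, $\delta=0$ and $0<c\le L/4$, then $\by(k)$ is not $\mathcal{O}(\lambda^k)$ for any positive $\lambda<1-2c/L$.
\item[(c)] If $B=2$, $\delta=0$, $c>0$ and the condition $\|\bW(k)\|\le1$ is dropped, then $\by(k)$ is unbounded.
\end{enumerate}
\end{proposition}
\begin{proof}
For a real sequence $w(k)$ of period $B$, take
\[
\bW(k)=\frac12\begin{pmatrix}1+w(k)&1-w(k)\\1-w(k)&1+w(k)\end{pmatrix}.
\]
This matrix acts on $\Y$ as multiplication by $w(k)$, so $\delta=|w(1)\cdots w(B)|$. It is nonnegative when $|w(k)|\le1$.

Let $\bu\in\mathbb{R}^2$ be a coordinate vector along which $f_i$ has curvature $a\in\{\mu,L\}$. Put $\theta=c/a$ and $\by(0)=a(\bu,-\bu)$. All iterates are multiples of $(\bu,-\bu)$, and we denote their coefficients by italic letters. Then $g(k)=y(k)/a$. By \eqref{eq:recursions}, the state $\bs(k)=(v(k),e(k))^T$ satisfies $\bs(0)=(0,1)^T$ and
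\[
\bs(k)=\bA(w(k))\,\bs(k-1),\qquad
\bA(w)\triangleq\begin{pmatrix}1&1-w\\-\theta&w\end{pmatrix}.
\]
Thus $\bs(jB)=\bT^j\bs(0)$, where $\bT\triangleq\bA(w(B))\cdots\bA(w(1))$.

In each case below $T_{12}\ne0$, so $\bs(0)$ and $\bT\bs(0)$ span $\mathbb{R}^2$. Suppose that $y(k)=\mathcal{O}(\lambda^k)$. Then the same holds for $v(k)=(y(k)-y(k+1))/c$ and $e(k)=g(k)-v(k)$. It follows that $\bT^j=\mathcal{O}(\lambda^{jB})$, so every eigenvalue of $\bT$ has modulus at most $\lambda^B$. It remains to exhibit a larger eigenvalue, with $\lambda=1$ in (a) and (c).

(a) Take $a=\mu$, $w(1)=-\delta$ and $w(2)=\dots=w(B)=1$, so that the link is active once per period. Then
\[
\bT=\begin{pmatrix}1&1+\delta\\-B\theta&-\delta-(B-1)(1+\delta)\theta\end{pmatrix}.
\]
At $-1$ its characteristic polynomial equals
\[
\det(\bI+\bT)=2(1-\delta)-(B-2)(1+\delta)\theta,
\]
which is negative by \eqref{eq:diverge}. Hence $\bT$ has an eigenvalue below $-1$.

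(b) Take $a=L$ and $w\equiv0$. The characteristic polynomial of $\bT=\bA(0)$ is $t^2-t+\theta$. It has the root $\frac12(1+\sqrt{1-4\theta})\ge1-2\theta$.

(c) Take $a=\mu$, $w(1)=0$ and $w(2)=2+2/\theta$. Then $T_{12}=1$ and the trace of $\bT$ is $1-2\theta+\theta w(2)=3$, so some eigenvalue has modulus at least $3/2$.
\end{proof}

By part (a), no step-size range independent of $B$ is valid. For example, with $\mu=L=1$, $\delta=0$ and $B=12$, PANDA diverges at $c=1/4$, although \cite[Theorem~1]{panda} admits every $c<1/2$. In general, the printed range contains divergent step-sizes when $B>2+4\sqrt\kappa/(1-\delta^2)$, and it is valid when $B\le\sqrt\kappa/(1-\delta)$. We do not decide the values of $B$ in between. Comparing \eqref{eq:diverge} with \eqref{eq:step} shows that our step-size bound is optimal within a factor of $12$, for all $B\ge3$, $\delta$ and $\kappa$.

Part (b) rules out the closed form
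\[
\bar c=\frac\mu2\cdot\frac{16\kappa^{3/2}-4\kappa(1-\delta^2)}{(1+4\kappa^{3/2})^2}
\]
printed in \cite[Theorem~1]{panda}. For $\mu=1$, $L=4$, $B=1$ and $\delta=0$, it equals $56/1089$. The admissible step-size $c=1/16$ exceeds this value, so the claimed rate is $\lambda=1/2$. By (b), no rate below $31/32$ holds.

Finally, take the instance in (b) with $L=\mu$ and $c=\mu/2$. The eigenvalues of $\bT$ are then $(1\pm\mathrm{i})/2$, of modulus $\sqrt{1-c/L}$. The rate in Theorem~\ref{theorem:main} is exact in this case.

\section{Conclusion}
In this paper we derived the R-linear convergence of PANDA by cancelling its tracking error against the squared steps in the dual descent inequality. The argument gives the rate $\sqrt{1-c/L}$ for every step-size $c\le\mu(1-\delta)/(2B)$, and it contains the corrected theorem of \cite{panda}. For $B\ge3$, this range of step-sizes can be enlarged by at most a constant factor.

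\begin{thebibliography}{99}
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2597--2633, 2017.

\bibitem{zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol.~46, no.~2, pp.~322--329, 2010.

\bibitem{lilin} H. Li and Z. Lin, ``Accelerated gradient tracking over time-varying graphs for decentralized optimization,'' arXiv:2104.02596, 2021.

\bibitem{alghunaim} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{panda} M. Maros and J. Jald\'en, ``A geometrically converging dual method for distributed optimization over time-varying graphs,'' arXiv:1810.05760, Oct. 2018. Journal version: \emph{IEEE Trans. Autom. Control}, pp.~2465--2479, 2021.

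\bibitem{cdc} M. Maros and J. Jald\'en, ``PANDA: A dual linearly converging method for distributed optimization over time-varying undirected graphs,'' arXiv:1803.08328, 2018.

\bibitem{eco} M. Maros and J. Jald\'en, ``Eco-PANDA: A computationally economic, geometrically converging dual optimization method on time-varying undirected graphs,'' arXiv:1810.12240, 2018.

\bibitem{ddgt} J. Zhang, K. You, and K. Cai, ``Distributed dual gradient tracking for resource allocation in unbalanced networks,'' arXiv:1909.09937, 2019.

\bibitem{adom} D. Kovalev, E. Shulgin, P. Richt\'arik, A. Rogozin, and A. Gasnikov, ``ADOM: Accelerated decentralized optimization method for time-varying networks,'' in \emph{Proc. ICML}, 2021.

\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' arXiv:2008.10898, 2020.

\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.

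\bibitem{aytekin} A. Aytekin, H. R. Feyzmahdavian, and M. Johansson, ``Analysis and implementation of an asynchronous optimization algorithm for the parameter server,'' arXiv:1610.05507, 2016.

\bibitem{beck} A. Beck, \emph{First-Order Methods in Optimization}. Philadelphia, PA: SIAM, 2017.
\end{thebibliography}
\end{document}
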